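# Exact conditioning of incoherent sub-dictionaries sampled from the whole sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejecting samples that contain a coherent pair makes the selected atoms repel each other. We determine how much this repulsion improves the conditioning when the dictionary is the unit sphere of $\mathbb R^d$, or a sufficiently large random subset of it. For $S\sim\alpha d$ atoms with $0<\alpha<1$ and coherence cut-off $\tau/\sqrt d$, the spectrum of the Gram matrix converges to an explicit mixture of a Marchenko–Pastur law and a semicircle law, and there are no outliers. The limiting condition number is that of an unconstrained sample with a strictly smaller aspect ratio. For $S=d$ there is a sharp transition: a random incoherent basis is well-conditioned if and only if $\tau<\sqrt3/2$.

## 1 Introduction

A very redundant dictionary $\Phi=(\phi_1,\dots,\phi_K)\in\mathbb R^{d\times K}$ of unit norm atoms has large coherence $\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, and therefore many ill-conditioned sub-dictionaries $\Phi_I$. To obtain a stable signal model, Schnass [18] introduced coherence rejective sampling. Every index is included independently with probability $p$, and the outcome is conditioned on $\mu(\Phi_I)\le\mu_0$. Extending results for incoherent dictionaries [10, 17, 21], she showed that $\Phi_I$ is well-conditioned with high probability if $\mu_0$ and $p\|\Phi\|^2$ are small multiples of $1/\log K$. This allows for about $d/\log K$ atoms.

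That analysis bounds the inclusion probabilities after rejection by those before it, so it makes no use of the repulsion between the atoms. We ask what the repulsion gains. How well-conditioned is a typical incoherent sub-dictionary of a given size, and can it be well-conditioned with as many as $d$ atoms? We answer both questions for generic, very coherent dictionaries.

**Featured Theorem.** *Fix $\tau>0$. Let $\Phi$ consist of $K\ge e^{c_1d}$ independent uniform unit vectors, where $c_1=c_1(\tau)$. Draw $I$ by coherence rejective sampling with $\mu_0=\tau/\sqrt d$, conditioned on $|I|=S$. Then, in probability as $d\to\infty$,*
$$
\frac{\sigma_{\max}(\Phi_I)}{\sigma_{\min}(\Phi_I)}\longrightarrow
\begin{cases}
\dfrac{1+\sqrt u}{1-\sqrt u}&\text{if } S/d\to\alpha\in(0,1),\\[3mm]
\Big(\dfrac{\sqrt3+2\tau}{\sqrt3-2\tau}\Big)^{1/2}&\text{if } S=d,\ \tau<\sqrt3/2,\\[3mm]
\infty&\text{if } S=d,\ \tau\ge\sqrt3/2.
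\end{cases}
$$
*The number $u=u(\alpha,\tau)$ is determined by (1) and (2) below. It increases strictly from $0$ to $\alpha$ as $\tau$ runs through $(0,\infty)$.*

Without rejection the first limit holds with $u=\alpha$ [4, 14], and the coherence is about $2\sqrt{\log(S)/d}$ [8]. For $\alpha=1/2$ and $\tau=1$, solving the equations numerically gives $u\approx0.19$, so rejection lowers the condition number from $5.8$ to $2.6$.

Two further results are close to ours. Hansen [12] shows that uniformly distributed correlation matrices, with no cut-off, are ill-conditioned. For square Wishart matrices with an added quadratic potential, De Pasquale et al. [11] found spectral densities of the same type as ours, and a transition at which a gap opens at zero. Their ensemble is unitarily invariant and has an explicit joint eigenvalue density. The coherence constraint destroys both the invariance of the Gram matrix and the independence of the atoms.

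Our proof uses the cavity method together with convexity, as Shcherbina and Tirozzi [19] did for the perceptron. Its central step is a resolvent formula for the covariance of one atom given the others. Formulas of this kind are predicted by the adaptive TAP approach [16] and were proved for the Sherrington–Kirkpatrick model, where the disorder is independent, in [7]. That a Poincaré inequality makes inner products nearly Gaussian is known from [13]. We need a vector-valued version with error $o(d^{-1/2})$. To exclude outliers we use a soft spectral edge, an idea from [5, 9].

Section 2 defines the model and states four lemmas, whose proofs are in the appendix. Section 3 contains the main theorems and their proofs. We do not treat $S>d$, structured dictionaries, or the relation between $p$ and the typical size.

## 2 Notation and Sampling Model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\mathbb I$ for the identity. The letter $c$ denotes positive constants that do not depend on $d$ and may change from line to line. The dimension is always assumed large. For random quantities, $o(1)$ means convergence to zero in probability. The Stieltjes transform of a measure $\rho$ is $g(z)=\int(z-x)^{-1}d\rho(x)$.

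**Definition 1 (Coherence rejective sampling from the sphere).** For $S\le d$, let $\mathbb P_\mu$ be the law of $\Psi=(\phi_1,\dots,\phi_S)$, where the $\phi_i$ are independent uniform unit vectors conditioned on $\mu(\Psi)\le\tau/\sqrt d$. For a matrix $\Theta$ with fewer than $d$ unit columns, let $\nu_\Theta$ be the uniform distribution on
$$\{x\in\mathbb R^d:\|x\|=\sqrt d,\ \|\Theta^\top x\|_\infty\le\tau\}.$$

Let $\Psi_{(i)}$ and $\Psi_{(ij)}$ be $\Psi$ without the indicated atoms, and set $G=\Psi^\top\Psi$ and $G_i=\Psi_{(i)}^\top\Psi_{(i)}$. The atoms are exchangeable and almost surely linearly independent. Given $\Psi_{(i)}$, the vector $\sqrt d\,\phi_i$ has law $\nu_{\Psi_{(i)}}$.

Conditioned on $|I|=S$, the model of [18] with constant $p$ is uniform on the incoherent sets of size $S$. The first lemma reduces it to Definition 1.

**Lemma 2.** *There is $c_1(\tau)$ such that, for $S\le d$ and $\Phi,I$ as in the Featured Theorem, the total variation distance between $\mathbb P_\mu$ and the law of $\Phi_I$, with columns in random order, tends to zero.*

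For the next three lemmas we assume $S/d\to\alpha\in(0,1)$ and set $\kappa=2/(1-\alpha)$. Let $\Theta$ have fewer than $S$ columns, let $x\sim\nu_\Theta$, and let $C=\mathbb E\,xx^\top$. Take a subspace $E$ of dimension $d-m\le S$ that contains the columns of $\Theta$, and write
$$x=y+r\omega,\qquad y\in E,\qquad r=\sqrt{d-\|y\|^2}.$$
Then $\omega$ is uniform on the unit sphere of $E^\perp$ and independent of $y$. The density of $y$ is proportional to $r^{m-2}\mathbf 1\{\|\Theta^\top y\|_\infty\le\tau\}$.

**Lemma 3.** *The following hold uniformly in $\Theta$ and $E$, for every fixed $p\ge1$.*

- *(a) $\operatorname{Var}F(x)\le\kappa\,\mathbb E\|\nabla F(x)\|^2$ for smooth $F$. In particular $C\preceq\kappa\mathbb I$.*
- *(b) $\mathbb E e^{\langle x,a\rangle}\le e^{\kappa\|a\|^2/2}$ for all $a\in\mathbb R^d$.*
- *(c) $\|x^\top Bx-\operatorname{tr}CB\|_{L^p}\le c_p\|B\|_F$ for all matrices $B$.*
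- *(d) $\mathbb Er^2\ge m$ and $\mathbb E(r/\sqrt d)^{-p}\le c_p$.*
- *(e) For every unit vector $\phi$ we have $\nu_\Theta(|\langle x,\phi\rangle|\le\tau)\ge q$, where $q=q(\alpha,\tau)>0$. The covariance $C'$ of $\nu_{(\Theta,\phi)}$ satisfies $\|C'-C\|_F\le c$.*

The third lemma is the key estimate. It says that Gaussian integration by parts holds for $\nu_\Theta$ in a typical direction, with an error whose square can be summed over all atoms.

**Lemma 4.** *Let $\sqrt d\,\phi\sim\nu_\Theta$. For almost every fixed $\phi$, the variable $\langle x,\phi\rangle$ has a continuously differentiable density $f$, and $M(t)=f(t)\,\mathbb E[x\mid\langle x,\phi\rangle=t]$ has a continuous version. Moreover,*
$$\Delta(\phi):=\sup_t\|M(t)+f'(t)\,C\phi\|\qquad\text{satisfies}\qquad\mathbb E\,\Delta(\phi)^2\le c\,d^{-3/2}.$$

Finally we introduce the parameters of the limit. Let $f_v$ be the density of $N(0,v)$ conditioned on $[-\tau,\tau]$, and let $\sigma^2(v)$ be its variance. Integration by parts gives $2\tau f_v(\tau)=1-\sigma^2(v)/v$, so
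$$\beta(v):=\frac1{\sigma^2(v)}-\frac1v=\frac{2\tau f_v(\tau)}{\sigma^2(v)}>0.$$
For $\theta\in(0,1)$ set
$$u=\frac{\alpha(1-\theta)}{1-\alpha\theta},\qquad \ell=\frac1{1+\theta u},\qquad\lambda_\pm=\ell(1\pm\sqrt u)^2.\tag{1}$$

**Lemma 5.** *The equations*
$$\sigma^2(v)=\frac{\ell^2u}{\alpha}\big(1+\theta(1-\theta)u\big),\qquad 1-\frac{\sigma^2(v)}v=\theta\big(1+\theta(1-\theta)u\big)\tag{2}$$
*have exactly one solution $(\theta,v)\in(0,1)\times(0,\infty)$. The corresponding $u$ increases strictly from $0$ to $\alpha$ with $\tau$.*

We also use the following classical results.

- **Brascamp–Lieb and Prékopa** [6]. For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, we have $\operatorname{Var}F\le\mathbb E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$. Marginals of log-concave functions are log-concave.
- **Šidák** [20]. Under a centred Gaussian measure, a symmetric slab and a symmetric convex set are non-negatively correlated.
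- **Gram density** [15, Section 5.1]. The off-diagonal Gram entries of $S\le d$ independent uniform unit vectors have density proportional to $\det(G)^{(d-S-1)/2}\mathbf 1\{G\succ0\}$.

## 3 Main results

By Lemmas 2 and 5, the Featured Theorem follows from Theorems 6 and 7.

**Theorem 6.** *Let $\tau>0$ and $S/d\to\alpha\in(0,1)$. Let $(\theta,v)$ solve (2), and set $\beta=\beta(v)$ and $\gamma=1-\alpha\beta\sigma^2(v)$. Under $\mathbb P_\mu$ the following hold in probability.*

- *(i) $\lambda_{\min}(G)\to\lambda_-$ and $\lambda_{\max}(G)\to\lambda_+$.*
- *(ii) The empirical spectral distribution of $G$ converges weakly to the law with density*
$$\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\ell^2u}\Big(\theta+(1-\theta)\frac\ell x\Big),\qquad x\in[\lambda_-,\lambda_+].$$
- *(iii) $\big\|\,d\,\mathbb E_\mu[\phi_1\phi_1^\top\mid\Psi_{(1)}]-(\gamma\mathbb I+\beta\Psi_{(1)}\Psi_{(1)}^\top)^{-1}\big\|\to0$.*

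*Moreover, the law of $\sqrt d\langle\phi_1,\phi_2\rangle$ converges to the law with density $f_v$.*

Statement (iii) explains the gain. As far as covariances are concerned, the hard constraints act on an atom like a quadratic penalty, which steers it away from directions that the other atoms already cover well.

**Proof.** Let $C_i$ and $C_{ij}$ be the covariances of $\nu_{\Psi_{(i)}}$ and $\nu_{\Psi_{(ij)}}$, and let $X_i=\Psi_{(i)}\Psi_{(i)}^\top$.

We start with a crude norm bound. For a unit vector $a$, Lemma 3(b) gives $\mathbb E_\mu[e^{d\langle\phi_i,a\rangle^2/4\kappa}\mid\Psi_{(i)}]\le\sqrt2$. By successive conditioning, $\mathbb E_\mu e^{d\|\Psi^\top a\|^2/4\kappa}\le2^{S/2}$. A union bound over a $\frac12$-net of size $5^d$ then gives a constant $c_0$ with
$$\mathbb P_\mu(\|\Psi\|^2>c_0)\le e^{-d}.\tag{3}$$

**Step 1: The covariance of one atom.** Decompose $x\sim\nu_{\Psi_{(1)}}$ as $y+r\omega$ with $E=\operatorname{span}\Psi_{(1)}$. Define the following functions of $\Psi_{(1)}$:
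$$\hat v=\tfrac1d\operatorname{tr}C_1^2\in[1,\kappa],\qquad\hat\beta=\beta(\hat v),\qquad\hat\gamma=m/\mathbb Er^2\in[1/\kappa,1].$$
The ranges follow from $\operatorname{tr}C_1=d$ and Lemma 3(a),(d). We claim that
$$\|C_1-(\hat\gamma\mathbb I+\hat\beta X_1)^{-1}\|=o(1),\qquad\hat\gamma+\alpha\hat\beta\sigma^2(\hat v)=1+o(1).\tag{4}$$

Fix $j\ge2$. Given $\Psi_{(1j)}$, the pair $\sqrt d(\phi_1,\phi_j)$ consists of two independent samples from $\nu_{\Psi_{(1j)}}$, conditioned on being incoherent. By Lemma 3(e), the conditional law of $\sqrt d\,\phi_j$ has density at most $1/q$ with respect to $\nu_{\Psi_{(1j)}}$.

Let $f,M,\Delta_j$ be the objects of Lemma 4 for $\Theta=\Psi_{(1j)}$ and $\phi=\phi_j$, and let $v_j=\phi_j^\top C_{1j}\phi_j$. Then $\mathbb E_\mu\Delta_j^2\le cd^{-3/2}$. Lemma 3(c) gives $\mathbb E_\mu|v_j-\frac1d\operatorname{tr}C_{1j}^2|^4\le cd^{-2}$, and Lemma 3(e) gives $\|C_1-C_{1j}\|_F\le c$. Hence
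$$\sum_{j\ge2}\Delta_j^2=o(1),\qquad\max_{j\ge2}|v_j-\hat v|=o(1).\tag{5}$$
In particular we may assume that all $v_j$ lie in $[\frac12,\kappa]$.

Since $\langle M(t),\phi_j\rangle=tf(t)$, we have $|tf(t)+v_jf'(t)|\le\Delta_j$. So the derivative of $f(t)e^{t^2/2v_j}$ is $O(\Delta_j)$ on $[-\tau,\tau]$. Put $P=\int_{-\tau}^\tau f\ge q$ and $a_j=C_{1j}\phi_j/v_j$. Uniformly on $[-\tau,\tau]$ we obtain
$$f(t)/P=f_{v_j}(t)+O(\Delta_j),\qquad M(t)/P=tf_{v_j}(t)\,a_j+O(\Delta_j).\tag{6}$$
The measure $\nu_{\Psi_{(1)}}$ is $\nu_{\Psi_{(1j)}}$ conditioned on $|\langle x,\phi_j\rangle|\le\tau$. Therefore
$$
\begin{aligned}
C_1\phi_j&=\frac1P\int_{-\tau}^\tau tM(t)\,dt=\sigma^2(v_j)\,a_j+O(\Delta_j),\\
W_j&:=\frac{M(\tau)-M(-\tau)}P=\beta(v_j)\,C_1\phi_j+\varepsilon_j,\qquad\|\varepsilon_j\|\le c\Delta_j.
\end{aligned}\tag{7}
$$

Let $\pi\propto r^{m-2}$ be the density of $y$. The integral of $y\,\pi(y)$ over the face $\langle y,\phi_j\rangle=\pm\tau$ equals $M(\pm\tau)/P$. Indeed, the corresponding identity holds for almost every slice $\langle y,\phi_j\rangle=t$, and the slice integrals are continuous in $t$ because the atoms are linearly independent. Since $\nabla\pi=-(m-2)r^{-2}y\,\pi$ and $\pi$ vanishes at $r=0$, the divergence theorem expresses the projection onto $E$ as
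$$\Pi_E=\mathbb E\Big[\frac{m-2}{r^2}\,yy^\top\Big]+\sum_{j\ge2}\phi_jW_j^\top.$$

By Lemma 3(c),(d), applied to the quadratic form $r^2$, we have $\|(m-2)r^{-2}-\hat\gamma\|_{L^2}\le cd^{-1/2}$. By Cauchy–Schwarz and Lemma 3(b), the first term is thus $\hat\gamma\,\mathbb Eyy^\top+O(d^{-1/2})$ in operator norm. Also $\hat\gamma C_1=\hat\gamma\,\mathbb Eyy^\top+\Pi_{E^\perp}$. Inserting (7), we get
$$\|\mathbb I-(\hat\gamma\mathbb I+\hat\beta X_1)C_1\|\le\frac c{\sqrt d}+\kappa\|\Psi\|^2\max_j|\beta(v_j)-\hat\beta|+\|\Psi\|\Big(\sum_j\|\varepsilon_j\|^2\Big)^{1/2}.$$
This is $o(1)$ by (3) and (5). As $\hat\gamma\ge1/\kappa$, the first claim in (4) follows. For the second, take the normalised trace and use $\phi_j^\top C_1\phi_j=\sigma^2(v_j)+O(\Delta_j)$, which follows from (7).

**Step 2: The diagonal of the resolvent.** Let $R(z)=(z-G)^{-1}$ and $\hat\eta(x)=x/(\hat\gamma+\hat\beta x)$. Fix $L\ge2$. Call $z\in\mathbb C$ *admissible for $i$* if $|z|\le L$ and $\|(z-G_i)^{-1}\|_F^2\le LS$. We claim that, uniformly over all $i$ and all admissible $z$,
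$$\frac1{R_{ii}(z)}=z-1-\frac1d\operatorname{tr}\big[\hat\eta(G_i)(z-G_i)^{-1}\big]+o(1).\tag{8}$$

The left side is the Schur complement $z-1-\phi_i^\top B_i(z)\phi_i$, where $B_i(z)=\Psi_{(i)}(z-G_i)^{-1}\Psi_{(i)}^\top$. Condition on $\Psi_{(i)}$ with $\|\Psi_{(i)}\|^2\le c_0$. On the admissible set, $B_i$ has Frobenius norm $O(\sqrt d)$ and nuclear norm $O(d)$, and it is $O(d)$-Lipschitz in operator norm.

By Lemma 3(c) with $p=32$, for each admissible $z$,
$$\Big|\phi_i^\top B_i\phi_i-\frac1d\operatorname{tr}C_iB_i\Big|\le d^{-1/4}$$
except with probability $O(d^{-8})$. A union bound over $i$ and over a $d^{-2}$-net of the admissible set, which has $O(d^4)$ points, shows that this difference is uniformly $o(1)$.

Next, $\|C_i-C_1\|_F\le c$, since both matrices are close to $C_{1i}$, and $\|X_i-X_1\|_F\le2$. By (4), the difference $C_i-(\hat\gamma\mathbb I+\hat\beta X_i)^{-1}$ is therefore the sum of a matrix of bounded Frobenius norm and a matrix of operator norm $o(1)$ that does not depend on $i$. Both contribute $o(1)$ to $\frac1d\operatorname{tr}C_iB_i$. Since $\Psi_{(i)}^\top(\hat\gamma\mathbb I+\hat\beta X_i)^{-1}\Psi_{(i)}=\hat\eta(G_i)$, this proves (8).

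**Step 3: The limiting equation.** Choose events of probability tending to one on which $\|\Psi\|^2\le c_0$ and the errors in (4) and (8), with $L=2$, tend to zero uniformly. Take any sequence of outcomes in these events. By compactness, the spectral distribution of $G$ and the numbers $\hat v,\hat\gamma$ have joint limit points $(\rho,v,\gamma)$. We show that every limit point is the one in the theorem.

Write $\beta=\beta(v)$ and $\eta(x)=x/(\gamma+\beta x)$, and let $g$ be the Stieltjes transform of $\rho$. All $z$ with $|z|\le2$ and $\operatorname{Im}z\ge1$ are admissible. So (8), interlacing and analytic continuation give
$$g(z)\Big(z-1-\alpha\int\frac{\eta(x)}{z-x}\,d\rho(x)\Big)=1,\qquad z\notin\operatorname{supp}\rho.\tag{9}$$
From $\operatorname{tr}C_1=d$ and (4) we get $\gamma+\alpha\beta\int\eta\,d\rho=1$. By partial fractions,
$$\alpha\int\frac{\eta(x)}{z-x}\,d\rho(x)=\frac{\alpha zg(z)+1-\alpha-\gamma}{\gamma+\beta z}.$$
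Thus (9) becomes
$$\alpha g^2-Ug+\beta+\frac\gamma z=0,\qquad U(z)=\beta z+\gamma-\beta-\frac{1-\alpha}z.\tag{10}$$
The mean of $\rho$ is $1$, because $\operatorname{tr}G=S$. Comparing coefficients of $z^{-2}$ at infinity in (10) gives $\gamma=1-\beta\operatorname{Var}(\rho)$. With (4) and $\beta>0$ we conclude that
$$\operatorname{Var}(\rho)=\alpha\sigma^2(v).\tag{11}$$

**Step 4: Solving the equation.** Multiply (10) by $z^2$ and let $z\to0$ along the imaginary axis. This gives $\alpha\rho(\{0\})^2+(1-\alpha)\rho(\{0\})=0$, so $\rho$ has no atom at zero.

On the upper half plane, $U-2\alpha g$ is an analytic square root of $Q=U^2-4\alpha(\beta+\gamma/z)$. It therefore extends continuously to $(0,\infty)$, and $\rho$ has density $\sqrt{\max(-Q,0)}/(2\pi\alpha)$. Since $Q$ is rational and positive near $0$ and $\infty$, the support consists of finitely many compact intervals in $(0,\infty)$. On these intervals $2\alpha\operatorname{Re}g=U$, and at their endpoints $U-2\alpha g=0$.

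On each component of $(0,\infty)\setminus\operatorname{supp}\rho$ the function $U-2\alpha g$ is strictly increasing, because $U'>0$ and $g'<0$. It cannot vanish at both ends of a gap, so the support is a single interval $[\lambda_-,\lambda_+]$. It also follows that $U>2\alpha g>0$ on $(\lambda_+,\infty)$ and $U<2\alpha g<0$ on $(0,\lambda_-)$. In both cases (10) gives $1/\eta=Ug-\alpha g^2>\alpha g^2$. As $\eta(0)=0$, we obtain an inequality that will exclude outliers in Step 5:
$$\alpha\,g(x)^2\eta(x)<1\qquad\text{for all }x\in[0,\infty)\setminus[\lambda_-,\lambda_+].\tag{12}$$

Define $\ell>0$ and $u\in(0,1)$ by $\lambda_\pm=\ell(1\pm\sqrt u)^2$. Consider the semicircle law on $[\lambda_-,\lambda_+]$ and the Marchenko–Pastur law of ratio $u$ dilated by $\ell$, which has the same support. Their means are $\ell(1+u)$ and $\ell$, and both have variance $\ell^2u$. On the support, their Stieltjes transforms satisfy
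$$2\operatorname{Re}g_{\rm sc}(x)=\frac{x-\ell(1+u)}{\ell^2u},\qquad2\operatorname{Re}g_{\rm mp}(x)=\frac1{\ell u}-\frac{1-u}{ux}.$$
Hence the real part of
$$\alpha g-\beta\ell^2u\,g_{\rm sc}-\frac{(1-\alpha)u}{1-u}\,g_{\rm mp}$$
is constant on the support. It is continuous on the Riemann sphere and harmonic off the support, so it is constant everywhere. The displayed function vanishes at infinity and is therefore zero.

So $\rho$ is a mixture of the two laws, with weights $\theta$ and $1-\theta$ given by
$$\alpha\theta=\beta\ell^2u,\qquad\alpha(1-\theta)=\frac{(1-\alpha)u}{1-u}.$$
The second identity and the fact that $\rho$ has mean $1$ give (1). The variance of the mixture is $\ell^2u(1+\theta(1-\theta)u)$, so (11) is the first equation in (2). Multiplying it by $\beta=\alpha\theta/(\ell^2u)$ gives the second.

By Lemma 5 the limit point is unique. This proves (ii), and it shows that $\hat v\to v$ and $\hat\gamma\to\gamma$ in probability. Now (iii) follows from (4), and the law of $\sqrt d\langle\phi_1,\phi_2\rangle$ from (5) and (6).

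**Step 5: There are no outliers.** Let $\Lambda$ and $\Lambda_i$ be the largest eigenvalues of $G$ and $G_i$. The argument for the smallest eigenvalues is identical, with $z$ and $z_i$ below taken to the left of the spectrum.

Let $a$ be a unit eigenvector for $\Lambda$. Deleting its $i$-th entry and using the result as a test vector gives $|\Lambda-\Lambda_i|\le|\Lambda-1|\,a_i^2/(1-a_i^2)$. At most $\sqrt S$ indices have $a_i^2>S^{-1/2}$, so by exchangeability and (3),
$$\Lambda-\Lambda_1=o(1).\tag{13}$$

Let $h\ge0$ be continuous on $[0,\infty)$, with compact support at distance $2\delta>0$ from $[\lambda_-,\lambda_+]$. In view of (3) and (ii), it suffices to prove $\mathbb E_\mu h(\Lambda)\to0$.

Fix $L>\max\{c_0+2,\delta^{-2}\}$. In the rest of the proof, constants may depend on $h$ but not on $L$. Define $z>\Lambda$ and $z_i>\Lambda_i$ by
$$\operatorname{tr}(z-G)^{-2}=LS=\operatorname{tr}(z_i-G_i)^{-2}.$$
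Then $|z-\Lambda|\le L^{-1/2}$. By interlacing, $\operatorname{tr}(z-G_i)^{-2}\le LS$, and hence $(z-G_i)^{-2}\preceq(z_i-G_i)^{-2}$. If $\|\Psi\|^2\le c_0$, then $z$ is admissible for every $i$.

Up to the order of its entries, the $i$-th column of $R(z)$ is $R_{ii}(z)\big(1,(z-G_i)^{-1}\Psi_{(i)}^\top\phi_i\big)$. Summing the squared column norms, we get on $\{\|\Psi\|^2\le c_0\}$
$$L\le\frac1S\sum_iR_{ii}(z)^2(1+Y_i),\qquad Y_i=\|(z_i-G_i)^{-1}\Psi_{(i)}^\top\phi_i\|^2\,\mathbf 1\{\|\Psi_{(i)}\|^2\le c_0\}.\tag{14}$$

Suppose $h(\Lambda)>0$, so that $z$ has distance at least $\delta$ from the support. By (ii) and interlacing, only $o(d)$ eigenvalues of $G_i$ are further than $\delta/2$ from the support. By admissibility and Cauchy–Schwarz, they contribute $o(1)$ to (8). The contribution of the other eigenvalues converges to the integral in (9), uniformly in $i$ and $z$. So $R_{ii}(z)=g(z)+o(1)$ uniformly in $i$. Moreover $g(z)^2\le g(\Lambda)^2+cL^{-1/2}$.

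We multiply (14) by $h(\Lambda)$ and use exchangeability. The left side is bounded, so events of vanishing probability contribute $o(1)$, and
$$L\,\mathbb E_\mu h(\Lambda)\le\mathbb E_\mu\big[h(\Lambda)\big(g(\Lambda)^2+cL^{-1/2}\big)(1+Y_1)\big]+o(1).\tag{15}$$

The point $z_1$ depends only on $\Psi_{(1)}$. Given $\Psi_{(1)}$, the variable $Y_1$ is thus a positive semidefinite quadratic form in $\phi_1$ of trace at most $c_0LS$. Lemma 3 gives $\mathbb E_\mu[Y_1^2\mid\Psi_{(1)}]\le cL^2$, so by (13) we may replace $\Lambda$ by $\Lambda_1$ in (15). By (iii),
$$\mathbb E_\mu[Y_1\mid\Psi_{(1)}]\le\frac1d\operatorname{tr}\big[\eta(G_1)(z_1-G_1)^{-2}\big]+o(1)\le\alpha L\,\eta(\Lambda_1)+c\sqrt L+o(1),$$
with bounded error terms. For the last inequality we used that $\eta(\lambda)\le\eta(\Lambda_1)+|z_1-\lambda|/\gamma$ for every eigenvalue $\lambda$ of $G_1$, followed by Cauchy–Schwarz. Inserting this into (15) yields
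$$\limsup_{d\to\infty}\mathbb E_\mu\big[h(\Lambda_1)\big(1-\alpha g(\Lambda_1)^2\eta(\Lambda_1)\big)\big]\le cL^{-1/2}.$$
By (12), the second factor is bounded away from zero on the support of $h$. Letting $L\to\infty$ and using (13) gives $\mathbb E_\mu h(\Lambda)\to0$, which proves (i). ∎

For $S=d$ the convexity behind Lemma 3 is lost. In this case we can instead compare $G$ with a Wigner matrix.

**Theorem 7.** *Let $S=d$ and $T=2\tau/\sqrt3$. Under $\mathbb P_\mu$, if $T<1$, the extreme eigenvalues of $G$ converge in probability to $1\pm T$. If $T\ge1$, then $\lambda_{\min}(G)\to0$ in probability.*

**Proof.** Under $\mathbb Q$, let $G$ be symmetric with unit diagonal and independent entries above it, uniform on $[-\tau/\sqrt d,\tau/\sqrt d]$. Expectations in this proof refer to $\mathbb Q$. Under $\mathbb P_\mu$ the Gram matrix has density $w/\mathbb Ew$ with respect to $\mathbb Q$, where $w=\det(G)^{-1/2}\mathbf 1\{G\succ0\}$. Note that $w\ge1$ on $\{G\succ0\}$.

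Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $G$. Under $\mathbb Q$ they follow the semicircle law on $[1-T,1+T]$ in the limit, and $\lambda_1,\lambda_d$ converge to its endpoints [3, Chapter 2]. The uniform law is a Lipschitz image of the Gaussian law. So every $F$ that is $L$-Lipschitz in the Frobenius norm satisfies
$$\mathbb Q(|F-\mathbb EF|>t)\le2e^{-dt^2/cL^2}.\tag{16}$$

*Case $T<1$.* By (16), a fixed deviation of $\lambda_1$ or $\lambda_d$ from its limit is exponentially unlikely under $\mathbb Q$. It therefore suffices to show that $\mathbb Q(\mathcal B)\le e^{-d/c}$ implies $\mathbb P_\mu(\mathcal B)\to0$.

Set $t_0=(1-T)/2$ and $k=\lceil\sqrt d\rceil$. The sum $\lambda_1+\dots+\lambda_k$ is $\sqrt k$-Lipschitz and has mean at least $k\,\mathbb E\lambda_1\ge\frac32kt_0$. Hence $\mathbb Q(\lambda_k<t_0)\le2e^{-kd/c}$. The function $Y=-\frac12\sum_i\log\max\{\lambda_i,t_0\}$ is $c\sqrt d$-Lipschitz, and $w=e^Y$ on $\{\lambda_1\ge t_0\}$. So (16) also gives $\|e^Y\|_{L^6}\le ce^{\mathbb EY}\le c\,\mathbb Ew$.

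Let $G'\succ0$ be a principal submatrix of size $j$, and let $b\in\mathbb R^j$ be the corresponding part of a further column. Given $G'$ and the direction of $b$, the variable $\zeta=(b^\top G'^{-1}b)^{1/2}$ has density $j\zeta^{j-1}/\zeta_0^j$ on some interval $[0,\zeta_0]$. This density is at most $2d$ for $\zeta\ge\frac12$. The Schur complement $1-\zeta^2$ thus satisfies
$$\mathbb E\big[(1-\zeta^2)^{-3/4}\mathbf 1\{\zeta<1\}\mid G'\big]\le cd.$$
Let $G_{(J)}$ be $G$ without the rows and columns in $J$. Integrating out these rows one at a time gives
$$\mathbb E\big[(\det G_{(J)}/\det G)^{3/4}\,\mathbf 1\{G\succ0\}\big]\le(cd)^{|J|}.$$

Taking all rows shows $\mathbb Ew^{3/2}\le(cd)^d$. Since $\mathbb Ew\ge\frac12$, Hölder's inequality gives $\mathbb P_\mu(\lambda_k<t_0)\le(cd)^{d}e^{-kd/c}\to0$.

Next, on $\{G\succ0\}$ we have $(\lambda_1\cdots\lambda_k)^{-1}\le\sum_{|J|=k}\det G_{(J)}/\det G$. It follows that
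$$\mathbb E\big[(\lambda_1\cdots\lambda_k)^{-3/4}\mathbf 1\{G\succ0\}\big]\le(cd^2)^k.$$
On $\{G\succ0,\ \lambda_k\ge t_0\}$ we have $w\le e^Yd^{k/2}(\lambda_1\cdots\lambda_k)^{-1/2}$. Hölder's inequality with exponents $6,\frac32,6$ now gives
$$\mathbb P_\mu(\mathcal B,\ \lambda_k\ge t_0)\le(cd)^{2k}\,\mathbb Q(\mathcal B)^{1/6}\to0.$$

*Case $T\ge1$.* Fix $\delta\in(0,1)$. The function $F(t)=\log\mathbb Q(G\succeq t\mathbb I)$, $t<1$, is non-increasing, and it is concave by Prékopa's theorem. We have $F(-T)\ge-1$.

By the semicircle law, the $\sqrt d$-Lipschitz function $\sum_i(\delta/2-\lambda_i)_+$ has mean at least $d/c$. So (16) gives $F(\delta/2)\le-d^2/c$. By concavity,
$$F(\delta)\le F(\delta/2)-d^2/c\le F(0)-d^2/c.$$
Consequently $\mathbb P_\mu(\lambda_1\ge\delta)\le\delta^{-d/2}e^{F(\delta)-F(0)}\to0$. ∎

## Appendix A. Proof of Lemmas 2–5

**Proof of Lemma 2.** This is a second moment comparison with a planted model, in the spirit of [1]. Let $Z_k$ be the probability that $k$ independent uniform atoms are incoherent.

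Given $k<d$ atoms, choose a hyperplane $E$ containing them. Consider the set of $y\in E$ with $\|y\|\le\sqrt d$ that satisfy the $k$ constraints $|\langle y,\phi_i\rangle|\le\tau$. By Šidák's inequality it has measure at least $e^{-cd}$ under $N(0,\frac14\Pi_E)$. That Gaussian has density at most $1$, so the set has volume at least $e^{-cd}$. The sphere of radius $\sqrt d$ has area at most $e^{cd}$, and projection onto $E$ does not increase area. Hence $Z_{k+1}\ge e^{-c_2d}Z_k$ for some $c_2=c_2(\tau)$.

Let $N$ be the number of incoherent $S$-subsets of $\Phi$. Two independent uniform $S$-subsets share exactly $j$ indices with probability at most $(S^2/K)^j$. In that case both are incoherent with probability at most $Z_SZ_{S-j}$. With $c_1=c_2+1$ we get
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\sum_{j\ge0}\Big(\frac{S^2e^{c_2d}}K\Big)^j\to1.$$
In particular $N>0$ with probability tending to one. On $\{N=0\}$ we define $I$ arbitrarily.

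In the planted model, $I$ is uniform, $\Phi_I\sim\mathbb P_\mu$, and the other atoms are independent and uniform. Relative to independent atoms, an incoherent pair $(\Phi,I)$ has weight $1/\mathbb EN$ in the planted model and $1/N$ in ours. So the total variation distance is at most $\mathbb E|N/\mathbb EN-1|\to0$. ∎

**Proof of Lemma 3.** The potential $V(y)=-(m-2)\log r$ satisfies
$$\nabla^2V=\frac{m-2}{r^2}\Big(\mathbb I+\frac{2yy^\top}{r^2}\Big)\succeq\frac1\kappa\Big(\mathbb I+\frac{yy^\top}{r^2}\Big)=\frac1\kappa J^\top J,$$
where $J$ is the Jacobian of $y\mapsto y+r\omega$.

(a) Since $y$ and $\omega$ are independent, $\operatorname{Var}F\le\mathbb E\operatorname{Var}_yF+\mathbb E\operatorname{Var}_\omega F$. By Brascamp–Lieb, the first term is at most $\kappa$ times the mean square of the component of $\nabla F$ in $E\oplus\mathbb R\omega$. The Poincaré inequality on the sphere of radius $r$ has constant $r^2/(m-1)\le\kappa$. It bounds the second term by $\kappa$ times the mean square of the remaining component.

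(b) By Brascamp–Lieb, every exponential tilt of $y$ has covariance at most $\kappa\mathbb I$. As $\mathbb Ey=0$, this gives $\mathbb Ee^{\langle y,a\rangle}\le e^{\kappa\|\Pi_Ea\|^2/2}$. It remains to use the standard bound $\mathbb E_\omega e^{r\langle\omega,a\rangle}\le e^{r^2\|\Pi_{E^\perp}a\|^2/2m}$.

(c) For centred $F$, applying (a) to $F^k$ gives
$$\|F\|_{L^{2k}}^{2k}\le\|F\|_{L^k}^{2k}+\kappa k^2\|F\|_{L^{2k}}^{2k-2}\|\nabla F\|_{L^{2k}}^2.$$
By induction, starting from (a), we get $\|F\|_{L^p}\le c_p\|\nabla F\|_{L^p}$ for $p=2,4,8,\dots$. We may assume that $B$ is real and symmetric. Then $\nabla F=2Bx$, and (b) with Minkowski's inequality gives $\|Bx\|_{L^p}\le c_p\|B\|_F$.

(d) Without constraints, $r^2/d$ has law $\operatorname{Beta}(\frac m2,\frac{d-m}2)$ and is independent of the direction of $y$. This law has mean $m/d$, and its negative moments are bounded because $m\ge d/\kappa$. Given the direction, the constraints truncate $\|y\|$ from above, so they increase $r$ stochastically.

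(e) Choose $E\ni\phi$. By Prékopa's theorem, $\langle x,\phi\rangle$ has an even log-concave density, and its variance is at most $\kappa$. Chebyshev's inequality and unimodality give the claim with $q=\frac34\min\{1,\tau/(2\sqrt\kappa)\}$. Finally, by (c),
$$|\operatorname{tr}B(C'-C)|\le q^{-1}\,\mathbb E|x^\top Bx-\operatorname{tr}CB|\le c\|B\|_F$$
for all $B$. ∎

**Proof of Lemma 4.** We iterate the Poincaré inequality, a device familiar from higher order concentration [2]. Consider the centred tensors
$$A^1_a=x_a,\qquad A^2_{ab}=x_ax_b-C_{ab},\qquad A^3_{abe}=x_ax_bx_e-C_{ab}x_e-C_{ae}x_b-C_{be}x_a,$$
and set $A^0=1$. For a symmetric tensor $T$ we have $\partial_e\langle T,A^k\rangle=k\langle T_{\cdots e},A^{k-1}\rangle$. Applying Lemma 3(a) repeatedly gives $\mathbb E\langle T,A^k\rangle^2\le c\|T\|_F^2$. By duality, for every scalar function $H$,
$$\|\mathbb E[A^kH(x)]\|_F^2\le c\operatorname{Var}H(x),\qquad k=1,2,3.\tag{17}$$

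For $\xi\in\mathbb R^d$ define
$$\chi=\mathbb E\cos\langle x,\xi\rangle,\quad V^1=\mathbb E[A^1\sin\langle x,\xi\rangle],\quad V^2=\mathbb E[A^2\cos\langle x,\xi\rangle],\quad V^3=\mathbb E[A^3\sin\langle x,\xi\rangle].$$
By (17), $\|V^k\|_F\le c$ for all $\xi$. Set $F(\xi)=V^1-\chi\,C\xi$. Differentiating under the expectation gives
$$\partial_b\chi=-V^1_b,\qquad\partial_bV^1_a=V^2_{ab}+\chi C_{ab},\qquad\partial_eV^2_{ab}=-V^3_{abe}-C_{ae}V^1_b-C_{be}V^1_a,$$
and therefore
$$\partial_bF_a=V^2_{ab}+(C\xi)_aV^1_b,\qquad\partial_e\partial_bF_a=-V^3_{abe}+(C\xi)_aV^2_{be}-C_{be}F_a.\tag{18}$$

*Smallness of $F$.* Let $\xi=s\phi$ with $s\in\mathbb R$, and put $w=1+|s|$. The law of $\xi$ is symmetric and satisfies a Poincaré inequality with constant $\epsilon=\kappa w^2/d$. Since $F$ is odd, it has mean zero, and
$$\mathbb E\|F\|^2\le\epsilon\,\mathbb E\|\nabla F\|_F^2.\tag{19}$$
The first formula in (18) gives $\mathbb E\|F\|^2\le cw^4/d$. As $\|C\|_F^2\le\kappa^2d$, the second formula then gives $\mathbb E\|\nabla^2F\|_F^2\le cw^4$. Hence $\mathbb E\|\nabla F-\mathbb E\nabla F\|_F^2\le cw^6/d$.

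To bound $\mathbb E\nabla F$, note that $\mathbb E_\xi V^2=\mathbb E_x[A^2H(x)]$ with $H(x)=\mathbb E_\xi\cos\langle x,\xi\rangle$. The covariance of $\xi$ is at most $\epsilon\mathbb I$, so $\|\nabla H\|^2=\|\mathbb E_\xi[\xi\sin\langle x,\xi\rangle]\|^2\le\epsilon$. By (17) and Lemma 3(a), $\|\mathbb E_\xi V^2\|_F^2\le c\epsilon$. The same covariance bound gives
$$\sum_b\|\mathbb E_\xi[C\xi\,V^1_b]\|^2\le\kappa^2\epsilon\,\mathbb E\|V^1\|^2\le c\epsilon.$$
Altogether $\mathbb E\|\nabla F\|_F^2\le cw^6/d$. Using (19) a second time, we arrive at
$$\|F(s\phi)\|_{L^2}\le c\,w^4/d.\tag{20}$$

*Decay in $s$.* Take $E=\operatorname{span}\Theta$, and write the component of $\phi$ in $E^\perp$ as $\varrho n$ with $\|n\|=1$. Almost surely $\varrho>0$. The variable $\zeta=\sqrt m\langle\omega,n\rangle$ has density proportional to $(1-\zeta^2/m)_+^{(m-3)/2}$. For fixed $p$, the first $p$ derivatives of this density, and of its product with $\zeta$, are bounded in $L^1$ uniformly for large $m$. So
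$$|\mathbb Ee^{it\zeta}|+|\mathbb E\zeta e^{it\zeta}|\le c_p(1+|t|)^{-p}.$$

We integrate over $\omega$ first, with $t=s\varrho r/\sqrt m$, and use $1+|t|\ge w\varrho r/\sqrt d$. Together with $\|\mathbb E[yH]\|\le\sqrt\kappa\|H\|_{L^2}$, $r^2/m\le\kappa$ and Lemma 3(d), this gives
$$|\chi(s\phi)|+\|V^1(s\phi)\|\le c_p(\varrho w)^{-p}.\tag{21}$$
Lemma 3(d), applied to $\sqrt d\,\phi$, also bounds the negative moments of $\varrho$. Taking $p=21$ we get $\|F(s\phi)\|_{L^2}\le cw^{-20}$. The geometric mean of (20) and this bound, with weights $\frac34$ and $\frac14$, is
$$\|F(s\phi)\|_{L^2}\le c\,d^{-3/4}w^{-2}.$$

*Inversion.* The Fourier transforms of $f$ and $M$ are $\chi(s\phi)$ and $iV^1(s\phi)$, so (21) gives the stated regularity. The Fourier transform of $M+f'C\phi$ is $iF(s\phi)$. Hence $\Delta(\phi)\le\int\|F(s\phi)\|\,ds$, and Minkowski's inequality yields $\|\Delta\|_{L^2}\le cd^{-3/4}$. ∎

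**Proof of Lemma 5.** Denote the right-hand sides in (2) by $p_1(\theta)$ and $p_2(\theta)$. We have $(1-\theta)u'=-u(1-u)$, and $u$ decreases from $\alpha$ to $0$. This gives
$$p_2'=(1+\theta u)^2-4\theta^2u\ge(1-\theta u)^2>0,$$
so $p_2$ increases from $0$ to $1$.

Regard $\log p_1$ as a function of the two variables $\theta$ and $u$. Its partial derivative in $\theta$ is at most $u-2u/(1+\theta u)<0$. Its partial derivative in $u$ is at least $1/u-2\theta/(1+\theta u)>0$. So $p_1(\theta)$ decreases from $1$ to $0$.

Put $k=\tau/\sqrt v$. The quantity
$$1-\frac{\sigma^2(v)}v=\Big(\int_0^1e^{k^2(1-t^2)/2}\,dt\Big)^{-1}$$
decreases from $1$ to $0$ in $k$. The second equation in (2) therefore defines a continuous function $k(\theta)$ that decreases from $\infty$ to $0$.

The first equation reads $\tau^2=p_1(\theta)/D(k(\theta))$, where $D(k)$ is the variance of the density proportional to $e^{-k^2t^2/2}$ on $[-1,1]$. The function $D$ decreases from $\frac13$ to $0$. Hence $\theta\mapsto\tau$ is a strictly decreasing bijection from $(0,1)$ onto $(0,\infty)$, which proves both claims. ∎
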